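# When can immigration hide heredity in bifurcating integer-valued autoregressive processes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether correlated immigration can cancel the inherited effect in a bifurcating integer-valued autoregressive process, so that every generation is an i.i.d. sample. For offspring means $a$ and $b$, we prove that this is possible if and only if $a+b<1$ and both offspring laws have a stretched exponential moment of order $\alpha$, where $a^\alpha+b^\alpha=1$. This cancellation is the only obstruction to recovering the whole model from a single generation. In its absence, we obtain strongly consistent estimators and, for light tails, a central limit theorem at the usual rate throughout the stable region. The proofs use renewal sequences and exact identities between the generating functions of cousins.

## 1. Introduction

A bifurcating integer-valued autoregressive (BINAR) process describes a count, such as a number of parasites, in a colony of dividing cells. Blandin [5] built it from the bifurcating autoregression of Cowan and Staudte [7] and the integer-valued autoregression of Al-Osh and Alzaid [2] and McKenzie [12]. A related contamination model is due to Bansaye [4]. The counts in the daughters $2n$ and $2n+1$ of cell $n$ are
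$$X_{2n}=\sum_{i=1}^{X_n}Y_{n,i}+\varepsilon_{2n},\qquad X_{2n+1}=\sum_{i=1}^{X_n}Z_{n,i}+\varepsilon_{2n+1},\tag{1.1}$$
where the offspring variables $Y_{n,i}$ and $Z_{n,i}$ have means $a$ and $b$. Sisters are dependent for two reasons: they inherit from the same mother, and their immigrations may be correlated.

Our aim is to decide when these two effects can cancel exactly. We call a model *masked* if, for a suitable law of the mother, the daughters are independent and both have that law. Every generation then looks as if nothing were inherited. In the Gaussian autoregression the question is elementary: the required noise covariance is proportional to $I_2-(a,b)^t(a,b)$, so masking is possible exactly when $a^2+b^2\le1$. For counts the answer is different. We prove that given offspring laws can be masked if and only if $a+b<1$ and, for some $\lambda>0$,
$$\mathbb E[e^{\lambda Y^\alpha}]+\mathbb E[e^{\lambda Z^\alpha}]<\infty,\qquad\text{where } a^\alpha+b^\alpha=1 .$$

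The question matters when counting destroys the cell. Only the last generation is then observed, and the estimators of [5], which regress daughters on mothers, are unavailable. We show that every unmasked model can be recovered in full from that generation. For light tails, the nine parameters of [5] can even be estimated at the same rate as from the whole tree.

Several lines of earlier work are related. On the probabilistic side, the marginals of the masking equation are decomposability relations of the kind studied by Steutel and van Harn [15], and McKenzie [12] treated their geometric solutions. Independence of the two parts of a binomially split count characterizes the Poisson law; see Moran [13] and, for a recent treatment of such splittings, Aldridge [1]. There the negative dependence comes from sharing a fixed total, whereas here it must come from a nonnegative immigration. We know of no earlier study of this problem.

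On the statistical side, Chang [6] identified finite-state Markov models on trees from their leaves when sisters are conditionally independent given their mother. Hormoz, Desprat and Shraiman [10] inferred finite-state dynamics from correlations between relatives in one generation. For rates, the closest result is that of Ané, Ho and Roch [3, Theorem 2]. It implies that, in the symmetric Gaussian autoregression with independent noises and $2a^2>1$, the maximum likelihood estimator of the mean based on generation $n$ has variance of order $a^{2n}$ rather than $2^{-n}$. We shall see that this loss can be avoided for BINAR processes.

Section 2 defines masked models and Section 3 constructs the estimators. Section 4 explains the cumulant identity behind them. The results are stated in Section 5 and proved in Sections 6 to 10.

## 2. Masked BINAR processes

All variables in (1.1) take values in $\mathbb N=\{0,1,\dots\}$. We write $\mathbb G_n=\{2^n,\dots,2^{n+1}-1\}$ for generation $n$, and $\mathcal F_n$ for the $\sigma$-algebra generated by the counts up to that generation. Two hypotheses are in force throughout.

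**(H.1)** Each of the families $(Y_{n,i})$, $(Z_{n,i})$ and $((\varepsilon_{2n},\varepsilon_{2n+1}))$ is i.i.d., with generic elements $Y$, $Z$ and $(\varepsilon,\varepsilon')$. These families and $X_1$ are mutually independent, and $\mathbb P(\varepsilon+\varepsilon'\geq1)>0$.

**(H.2)** The variables $X_1,Y,Z,\varepsilon,\varepsilon'$ are square integrable, and $0<a,b<1$.

The dependence between $\varepsilon$ and $\varepsilon'$ is arbitrary. We say that the process has moments of order $m$ if the five variables in (H.2) do. A *model* is a triple
$$f(s)=\mathbb E[s^Y],\qquad g(t)=\mathbb E[t^Z],\qquad H(s,t)=\mathbb E[s^\varepsilon t^{\varepsilon'}].$$
Its parameter vector is $\theta=(a,b,c,d,\sigma_a^2,\sigma_b^2,\sigma_c^2,\sigma_d^2,\rho)$, which lists the means and the variances of $Y,Z,\varepsilon,\varepsilon'$, followed by $\rho=\mathrm{Cov}(\varepsilon,\varepsilon')$. Since $a$ and $b$ are not integers, $\sigma_a^2$ and $\sigma_b^2$ are positive.

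Let $Q_0$ and $Q_1$ be the transition kernels from a mother to her even and odd daughters. Put $Q=(Q_0+Q_1)/2$ and $\bar a=(a+b)/2$. If two processes $X$ and $X'$ use the same offspring and immigration variables, then $\mathbb E|X_k-X'_k|$ is multiplied by $a$ at an even step and by $b$ at an odd step. Hence
$$\mathbb E\sum_{k\in\mathbb G_n}|X_k-X_k'|=(a+b)^n\,\mathbb E|X_1-X_1'|.\tag{2.1}$$
For the same reason, $Q$ and $Q_0$ contract the $L^1$ Wasserstein distance by the factors $\bar a$ and $a$. Their fixed points $\pi$ and $\pi_*$ attract every point mass, so they are the only invariant laws of $Q$ and $Q_0$. As in [5], $T$ denotes a variable with law $\pi$.

Given $X_1=x$, a generation is distributed as the sum of $x$ i.i.d. vectors and of an independent vector. If moments of order $m$ exist, the conditional mean of a polynomial of degree $i\le m$ in that generation is therefore a polynomial in $x$ of degree at most $i$. In particular, $Q$ acts on the first $m$ moments of a law by a triangular affine map with diagonal entries $(a^i+b^i)/2<1$. The moments thus stay bounded under iteration. Those of $\pi$ are finite by Fatou's lemma, and they form the unique fixed point of this map. The same holds for $Q_0$ and $\pi_*$.

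The model is **masked** if some probability generating function $G$ satisfies
$$G\big(f(s)g(t)\big)\,H(s,t)=G(s)\,G(t),\qquad 0\le s,t\le1.\tag{2.2}$$
The corresponding law is invariant under $Q_0$ and $Q_1$, so it equals both $\pi$ and $\pi_*$. By induction, if $X_1$ has this law, then every generation is an i.i.d. sample from it.

For example, take Bernoulli offspring with $a=b=1/3$, and
$$G(s)=\frac1{2-s},\qquad H(s,t)=\frac{18-(2+s)(2+t)}{9(2-s)(2-t)}.$$
The coefficient of $s^it^j$ in $H$ is at least $2^{-i-j}/18$, and (2.2) holds.

## 3. Estimation from a single generation

We observe $(X_k)_{k\in\mathbb G_n}$ with its labels. For a law $\mu$ on $\mathbb N$, let $\Lambda_r(\mu)$ be the law of the block
$$\xi=(\xi_0,\dots,\xi_{2^r-1})=(X_{2^r},\dots,X_{2^{r+1}-1})$$
when $X_1$ has law $\mu$. For $n\ge r$, its observable counterpart is
$$\widehat\Lambda_{n,r}=\frac1{2^{n-r}}\sum_{k\in\mathbb G_{n-r}}\delta_{(X_{2^rk},\dots,X_{2^rk+2^r-1})}.$$
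Put $\mu_n=\widehat\Lambda_{n,0}$. Given $\mathcal F_{n-r}$, the blocks in this sum are independent, and
$$\mathbb E[\widehat\Lambda_{n,r}\mid\mathcal F_{n-r}]=\Lambda_r(\mu_{n-r}).\tag{3.1}$$

We first estimate the whole model by minimum distance. Equip laws on $\mathbb N^j$ with the norm $\|\nu\|_*=\sum_x(1+|x|)|\nu(x)|$, where $|x|$ is the sum of the coordinates. By Scheffé's lemma, convergence in this norm means convergence of the probabilities and of the means. By separability, we can fix a sequence of models whose laws $\Lambda_2(\pi)$ are dense among those of all models. Let $(\widehat f_n,\widehat g_n,\widehat H_n)$ be the first model of the sequence for which $\|\Lambda_2(\pi)-\widehat\Lambda_{n,2}\|_*$ is within $1/n$ of its infimum.

We next give an explicit estimator of $\theta$. Fix integers $p\ge1$ and $q\ge0$, and set $\ell=p+q$ and $r=\ell+4$. Let $\xi$ have any law on $\mathbb N^{2^r}$ with moments of order $\ell+1$. For $0\le k\le\ell+1$, $m=2^{k+2}$ and nonpositive arguments, define
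$$F_k(s,t,u,v)=\log\frac{\mathbb E[e^{s\xi_0+t\xi_1+u\xi_2+v\xi_m}]}{\mathbb E[e^{s\xi_m+t\xi_{m+1}+u\xi_{m+2}}]\;\mathbb E[e^{v\xi_m}]}.$$
We identify such functions with their Taylor expansions at the origin, truncated at degree $\ell+1$. The coefficients are polynomials in the moments of $\xi$. Let $J_k(s,t)$ be the coefficient of $u^{p-1}v^q$ in $F_k$, and put
$$y_k=\partial_sJ_k(0,0),\qquad J=J_1-J_0 .$$
Define polynomials $e_k$ and $\Pi$ by
$$\prod_{i=0}^{\ell}(z-x^i)=\sum_{k=0}^{\ell+1}e_k(x)z^k,\qquad \Pi(x)=\sum_{k=0}^{\ell+1}e_k(x)\,y_k .$$

We now compute nine numbers in turn, naming them after the parameters that they estimate. First, $a$ is the root of $\Pi$ with the largest real part. Next, with derivatives taken at the origin,
$$b=a\frac{J_t}{J_s},\qquad \sigma_a^2=\frac a{J_s}\Big(J_{ss}-\frac abJ_{st}\Big),\qquad \sigma_b^2=\frac b{J_t}\Big(J_{tt}-\frac baJ_{st}\Big).\tag{3.2}$$
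Then put $V_i=\mathrm{Cov}(\xi_0,\xi_{2^{i-1}})/(a^{2i-1}b)$ for $i=1,2,3$, and
$$\begin{aligned}\Delta&=(V_1-a^2V_2)-(V_2-a^2V_3),& V_0&=a^2V_1+(V_1-a^2V_2)+a\Delta,\\ m_1&=\mathbb E[\xi_0]-a^2\Delta/\sigma_a^2,& v_1&=V_1-V_0+\mathrm{Var}(\xi_0).\end{aligned}\tag{3.3}$$
Finally,
$$\begin{gathered}c=\mathbb E[\xi_0]-am_1,\qquad d=\mathbb E[\xi_1]-bm_1,\qquad \rho=ab(V_1-v_1),\\ \sigma_c^2=\mathrm{Var}(\xi_0)-a^2v_1-\sigma_a^2m_1,\qquad\sigma_d^2=\mathrm{Var}(\xi_1)-b^2v_1-\sigma_b^2m_1.\end{gathered}\tag{3.4}$$
The result is a function $\Psi_{p,q}(\mathbb E[M(\xi)])$, where $M(\xi)$ is the vector of all monomials in $\xi$ of degrees $1$ to $\ell+1$. We set $\Psi_{p,q}=0$ whenever a step is undefined.

Order the pairs $(p,q)$ by increasing $p+q$, and then by increasing $q$. Select the first pair with $r\le n$ for which $|y_1-y_0|>1/n$ under $\widehat\Lambda_{n,r}$, and define
$$\widehat\theta_n=\Psi_{p,q}(\widehat\Lambda_{n,r}M).$$
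If no pair qualifies, put $\widehat\theta_n=0$.

## 4. A cumulant approach

For $s,t\le0$, let $\phi(s)=\log f(e^s)$, $\psi(t)=\log g(e^t)$ and $\eta(s,t)=\log H(e^s,e^t)$. Write $\phi_k$ for the $k$-th iterate of $\phi$. If a mother has cumulant generating function $L$, her daughters have joint cumulant generating function
$$\mathcal KL(s,t)=L(\phi(s)+\psi(t))+\eta(s,t).$$
They are i.i.d. exactly when the function
$$\mathcal DL(s,t)=\mathcal KL(s,t)-\mathcal KL(0,s)-\mathcal KL(0,t)$$
vanishes. Let $L_*$ be the cumulant generating function of $\pi_*$. As $\pi_*Q_0=\pi_*$, the model is masked if and only if $\mathcal DL_*\equiv0$.

Let $D_{p,q}$ be the Taylor coefficient of $s^pt^q$ in $\mathcal DL_*$, defined when moments of order $p+q$ exist. Note that $D_{0,q}=0$. The first pair with $D_{p,q}\ne0$, if there is one, is the *type* of the model, and $p+q$ is its *order*.

We now compute $F_k$ under $\Lambda_r(\mu)$, for an arbitrary law $\mu$ with cumulant generating function $L$. Put $W=L-L_*$ and $j=\ell+1-k$. Since $L_*=L_*\circ\phi+\eta(\cdot,0)$, the count $X_{2^j}$ has cumulant generating function $L_j=L_*+W\circ\phi_j$.

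The triples $(\xi_0,\xi_1,\xi_2)$ and $(\xi_m,\xi_{m+1},\xi_{m+2})$ occupy the same positions below the two daughters of cell $2^j$. They are conditionally independent given those daughters. If the relevant daughter has count $i$, either triple has cumulant generating function $i\,\phi_k(\Phi(s,t,u))+\Theta_k(s,t,u)$, where
$$\Phi(s,t,u)=\phi(\phi(s)+\psi(t))+\psi(\phi(u))$$
and $\Theta_k$ is the contribution of later immigration. The terms $\Theta_k$ cancel in $F_k$. With $x=\phi_k(\Phi(s,t,u))$ and $y=\phi_{k+2}(v)$, we obtain $F_k=\mathcal DL_j(x,y)$, that is,
$$F_k=\mathcal DL_*(x,y)+W\circ\phi_j\big(\phi(x)+\psi(y)\big)-W\circ\phi_j(\psi(x))-W\circ\phi_j(\psi(y)).\tag{4.1}$$

Removing independent noise through joint cumulants is an idea of Geary [8]. What we need in addition is that (4.1) holds for every $\mu$. Indeed, the hidden law $\mu_{n-r}$ in (3.1) may approach $\pi$ much more slowly than $2^{-n/2}$.

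## 5. Main results

We start with a law of large numbers for blocks. It is a variant of those of Guyon [9] and Blandin [5].

**Lemma 5.1.** *Let $h$ be a function on $\mathbb N^{2^r}$. Suppose that $h$ is bounded, or that $h$ is a polynomial of degree $m$ and the process has moments of order $2m$. Then, for some $\tau<1$,*
$$\widehat\Lambda_{n,r}h-\Lambda_r(\pi)h=O(\tau^n)\qquad\text{a.s.}$$

The first theorem determines which inherited effects can be hidden.

**Theorem 5.2.** *Let $Y$ and $Z$ have finite variances and means $a,b\in(0,1)$, and let $\alpha>0$ solve $a^\alpha+b^\alpha=1$. There is a nonzero immigration for which the model is masked if and only if*
$$a+b<1\qquad\text{and}\qquad\mathbb E[e^{\lambda Y^\alpha}]+\mathbb E[e^{\lambda Z^\alpha}]<\infty\quad\text{for some }\lambda>0.\tag{5.1}$$
*The necessity of (5.1) requires no moment of the immigration. Under (5.1), the immigration can be chosen with support $\mathbb N^2$ and with moments of all orders.*

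For Bernoulli or Poisson offspring, (5.1) reduces to $a+b<1$, which says that the progeny of one parasite in the whole colony is subcritical. For $a=b=1/4$, offspring tails of order $\exp(-x^\beta)$ can be masked exactly when $\beta\ge1/2$.

The second theorem shows that nothing else prevents identification.

**Theorem 5.3.** *(i) If the model is masked, the total variation distance between the law of $(X_k)_{k\in\mathbb G_n}$ and $\pi^{\otimes2^n}$ is at most $(\mathbb E[X_1]+\mathbb E[T])(a+b)^n$. There is a second masked model with the same $\pi$ and with offspring means $a^2$ and $ab$. No estimator of $a$, or of $b$, based on generation $n$ is consistent in both models.*

*(ii) If the model is not masked, the three laws given by $(\widehat f_n,\widehat g_n,\widehat H_n)$ converge almost surely, in the norm $\|\cdot\|_*$, to those given by $(f,g,H)$.*

Our rates concern models of finite order, for which we have two criteria.

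**Proposition 5.4.** *If $\rho\ge0$ or $a^2+b^2\ge1$, the model has order at most $2$. If $Y,Z,\varepsilon,\varepsilon'$ have an exponential moment, the model either is masked or has finite order.*

**Theorem 5.5.** *Suppose that the model has type $(p,q)$ and order $\ell$, and that the process has moments of order $2\ell+3$. Then*
$$\|\widehat\theta_n-\theta\|^2=o\Big(\frac n{|\mathbb G_n|}\Big)\qquad\text{a.s.}$$
*and*
$$\sqrt{|\mathbb G_n|}\,(\widehat\theta_n-\theta)\xrightarrow{\ \mathcal L\ }\mathcal N(0,\,2^rB\Gamma B^t).$$
*Here $r=\ell+4$, $B$ is the Jacobian matrix of $\Psi_{p,q}$ at $\Lambda_r(\pi)M$, and $\Gamma=\mathbb E[\mathrm{Cov}(M(\xi)\mid X_1)]$ for $X_1$ with law $\pi$.*

**Remark 5.6.** Theorem 5.5 covers all $a,b\in(0,1)$, in contrast with the Gaussian phase transition of [3]. The reason is that the conditional variance of a daughter depends on her mother's count. Covariances between cousins therefore reveal the mean of the hidden mothers, through the division by $\sigma_a^2$ in (3.3). For $\ell\le2$, the eight moments assumed in [5] suffice. We do not claim that $\widehat\theta_n$ is efficient, and unmasked models outside Theorem 5.5 are estimated without a rate.

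## 6. Proof of Lemma 5.1

By (3.1), conditional independence and the moment bounds of Section 2, the difference $\widehat\Lambda_{n,r}h-\Lambda_r(\mu_{n-r})h$ has $L^2$ norm $O(2^{-n/2})$. The function $x\mapsto\Lambda_r(\delta_x)h$ is bounded in the first case, and is a polynomial of degree at most $m$ in the second. We may therefore take $r=0$. By Markov's inequality and the Borel–Cantelli lemma, it suffices to show that $\mathbb E|\mu_nh-\pi h|$ decays exponentially.

In the polynomial case, let $\delta_n$ be the vector of the first $m$ moments of $\mu_n-\pi$. The estimate above, with $r=1$, gives $\delta_{n+1}=A\delta_n+O_{L^2}(2^{-n/2})$, where $A$ is triangular with diagonal entries $(a^i+b^i)/2<1$. The claim follows.

In the bounded case, take $j=\lfloor n/2\rfloor$ and write
$$\mu_nh-\pi h=\sum_{i=j}^{n-1}(\mu_{i+1}-\mu_iQ)Q^{n-i-1}h+\mu_j(Q^{n-j}h-\pi h).$$
The $i$-th term of the sum has $L^2$ norm at most $\|h\|_\infty2^{-i/2}$. Moreover, (2.1) yields
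$$|Q^{n-j}h(x)-\pi h|\le2\|h\|_\infty\,\bar a^{\,n-j}(x+\mathbb E[T]).$$
Since the expected mean of $\mu_j$ is bounded, the claim follows again. $\square$

## 7. Proof of Theorem 5.2

Let $A_k=Y_1+\dots+Y_k$ and $B_k=Z_1+\dots+Z_k$ be sums of independent copies of $Y$ and of $Z$.

**Proof of Theorem 5.2, necessity.** Assume (2.2), and let $X_1$ and $T$ have generating function $G$. As the immigration is nonzero, $\mathbb P(T\ge1)>0$. The number
$$\delta=\inf_{k\ge1}\mathbb P(A_k\ge ak)\,\mathbb P(B_k\ge bk)$$
is positive, because each factor is positive and tends to $1/2$. For $x>0$, independence of the daughters gives
$$\mathbb P(T\ge ax)\,\mathbb P(T\ge bx)=\mathbb P(X_2\ge ax,\,X_3\ge bx)\ge\delta\,\mathbb P(T\ge x).$$
Thus $S(x)=\mathbb P(T\ge x)/\delta$ satisfies $S(x)\le S(ax)S(bx)$.

Choose $x_0>0$ with $S(x_0)\le e^{-1}$, and put $x_1=x_0/\min(a,b)$. The bound
$$S(x)\le\exp\big(-(x/x_1)^\alpha\big)\tag{7.1}$$
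holds on $[x_0,x_1]$. Suppose that it holds on $[x_0,y]$ for some $y\ge x_1$. For $y\le x\le y/\max(a,b)$, both $ax$ and $bx$ lie in $[x_0,y]$, so (7.1) holds at $x$ because $a^\alpha+b^\alpha=1$. It therefore holds for all $x\ge x_0$. Since
$$\mathbb P(X_2\ge x)\ge\mathbb P(T\ge1)\,\mathbb P(Y\ge x),\tag{7.2}$$
and similarly for $X_3$ and $Z$, the moment condition in (5.1) follows.

Suppose now that $a+b\ge1$. Then $\alpha\ge1$, so (7.1) shows that $G$ has radius of convergence $z_0>1$. All coefficients being nonnegative, (2.2) holds in $[1,\infty]$ for all $s,t\ge1$.

Assume first that $z_0<\infty$. For $1<s<z_0$ we have $G(f(s)g(s))\le G(s)^2<\infty$, and hence $f(s)g(s)\le z_0$. Monotone convergence gives $f(z_0)g(z_0)\le z_0$. This contradicts the strict Jensen inequality $f(z_0)g(z_0)>z_0^{a+b}\ge z_0$.

Assume next that $z_0=\infty$. Then $g(t)$ and $H(1,t)$ are finite for all $t\geq1$, and
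$$a\,\mathbb E[Tg(t)^T]\,H(1,t)\le\mathbb E[X_2t^{X_3}]=\mathbb E[T]\,G(g(t))\,H(1,t).$$
As $g(t)\to\infty$, the ratio $zG'(z)/G(z)$ stays bounded when $z\to\infty$. Its limit is the supremum of the support of $T$, so $T$ has a largest value $k$. But then
$$0=\mathbb P(X_2>k)\ge\mathbb P(T=k)\,\mathbb P(A_k\ge k)\,\mathbb P(\varepsilon\ge1),$$
which forces $\varepsilon=0$ a.s. Likewise $\varepsilon'=0$ a.s., contrary to (H.1). Hence $a+b<1$. $\square$

For the converse, assume (5.1), so that $\alpha<1$. We need a weight slightly smaller than a multiple of $x^\alpha$. Fix $\gamma$ with $\max(0,2\alpha-1)<\gamma<\alpha$, and put $\kappa=\lambda\min(a,b)/2$. Let
$$w(x)=\kappa x^\alpha-x^\gamma\qquad\text{for }x\ge x_2,$$
and extend $w$ linearly to $[0,x_2]$ with $w(0)=0$. For $x_2$ large, $w$ is increasing and concave, and $w(x)\le\kappa x^\alpha$. In particular, $w$ is subadditive and $w(x)/x$ is nonincreasing. For large $k$,
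$$w(k)-w(ak)-w(bk)=(a^\gamma+b^\gamma-1)k^\gamma,\qquad\text{with } a^\gamma+b^\gamma>1.\tag{7.3}$$
The next lemma shows that this margin absorbs the fluctuations of the thinning. It uses the customary truncation for sums with stretched exponential tails; see [14].

**Lemma 7.1.** *As $k\to\infty$,*
$$\log\mathbb E[e^{w(A_k)}]\le w(ak)+o(k^\gamma),\qquad\log\mathbb E[e^{w(B_k)}]\le w(bk)+o(k^\gamma).$$

*Proof.* For $ak>x_2$, put $\tau=w'(ak)$, so that $0\le\tau\le\lambda k^{\alpha-1}/2$. Subadditivity and the tangent bound at $ak$ give
$$w(A_k)\le w(ak)-\tau ak+\sum_{i=1}^k\big(\tau Y_i\mathbf 1_{\{Y_i\le k\}}+w(Y_i)\mathbf 1_{\{Y_i>k\}}\big).$$
On $\{Y\le k\}$ we have $\tau Y\le\lambda Y^\alpha/2$. Therefore
$$\mathbb E[e^{\tau Y};Y\le k]\le1+\tau a+\tau^2\,\mathbb E[Y^2e^{\lambda Y^\alpha/2}],$$
while
$$\mathbb E[e^{w(Y)};Y>k]\le e^{-\lambda k^\alpha/2}\,\mathbb E[e^{\lambda Y^\alpha}].$$
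By independence and $\log(1+x)\le x$, we obtain $\log\mathbb E[e^{w(A_k)}]\le w(ak)+O(k^{2\alpha-1})$. This is enough since $2\alpha-1<\gamma$. The argument for $B_k$ is identical. $\square$

**Proof of Theorem 5.2, sufficiency.** For an integer $N\ge2$, put $\beta=w(N)/N$ and $w_N(x)=\min(\beta x,w(x))$. Thus $w_N(x)$ equals $\beta x$ for $x\le N$ and $w(x)$ for $x\ge N$. Define the power series
$$\Omega(s)=\sum_{k\ge1}\omega_ks^k=e^{-\beta}s+\sum_{k\ge N}e^{-w(k)}s^k,\qquad U(s)=\frac1{1-\Omega(s)}=\sum_{i\ge0}u_is^i.$$
The coefficient $u_i$ is the sum of the products $\omega_{k_1}\cdots\omega_{k_j}$ over all compositions of $i$. This gives the classical inequality $u_{i+j}\ge u_iu_j$ for renewal sequences [11]. It also gives $u_m\ge\max(\omega_1^m,\omega_m)\ge e^{-w_N(m)}$ for $m\geq1$. With $u_i=0$ for $i<0$, we deduce that
$$u_{i-m}\le u_i\,e^{w_N(m)}\qquad\text{for all }i,m\ge0.\tag{7.4}$$

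We claim that, for $N$ large,
$$\Sigma_N=\sum_{k\ge1}\omega_k\,\mathbb E[e^{w_N(A_k)}]\,\mathbb E[e^{w_N(B_k)}]<1.\tag{7.5}$$
As $N\to\infty$, we have $\beta\to0$. The ratio $(e^{w_N(Y)}-1)/\beta$ tends to $Y$ and is dominated by the integrable variable $Ye^{w(Y)}$. The same holds for $Z$. The term $k=1$ is therefore
$$1-(1-a-b)\beta+o(\beta).$$
For the other terms, use $w_N\le w$, Lemma 7.1 and (7.3). There is $c_0>0$, independent of $N$, such that their sum is at most $\sum_{k\ge N}e^{-c_0k^\gamma}$ for $N$ large. This is $o(1/N)$, hence $o(\beta)$. Since $a+b<1$, the claim follows.

Fix such an $N$. Then $\Omega(1)\le\Sigma_N<1$, so $G=U/U(1)$ is a probability generating function. Set
$$H(s,t)=\frac{U(s)U(t)\big(1-\Omega(f(s)g(t))\big)}{U(1)}.$$
This series converges absolutely on $[0,1]^2$. It satisfies (2.2), and $H(1,1)=1$. By (7.4) and (7.5), the coefficient of $s^it^j$ in $U(1)H$ is
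$$u_iu_j-\sum_{k\ge1}\omega_k\,\mathbb E[u_{i-A_k}]\,\mathbb E[u_{j-B_k}]\ \ge\ (1-\Sigma_N)\,u_iu_j>0.$$
Thus $H$ generates a law with support $\mathbb N^2$ which masks the model. Finally, by (7.1), the daughters have moments of all orders when $X_1$ has generating function $G$. So do $\varepsilon_2\le X_2$ and $\varepsilon_3\le X_3$. $\square$

## 8. Proof of Theorem 5.3

**Proof of Theorem 5.3, first part.** Apply (2.1) with $X_1'$ of law $\pi$. Generation $n$ of $X'$ has law $\pi^{\otimes 2^n}$ and the counts are integers, so the total variation bound follows. It tends to zero by Theorem 5.2.

Given $X_1=x$, the pair of cousins $(X_4,X_6)$ has generating function
$$\big(f(f(s))\,g(f(t))\big)^x\,\widetilde H(s,t),\qquad\widetilde H(s,t)=H(f(s),f(t))H(s,1)H(t,1).$$
When $X_1$ has law $\pi$, these cousins are independent with law $\pi$. Hence $(f\circ f,g\circ f,\widetilde H)$ is a masked model with the same $\pi$. It satisfies (H.1) and (H.2), and its offspring means are $a^2\ne a$ and $ab\ne b$. The laws of generation $n$ in the two models merge in total variation, so an estimator cannot converge in probability to different constants under them. $\square$

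Now suppose that the model is not masked. Let $X_1$ have law $\pi$, with generating function $G$, and put
$$K(s,t)=G(f(s)g(t))H(s,t),\qquad R(s,t)=\frac{K(s,t)}{G(s)G(t)}.$$
The function $R$ is continuous on $(0,1]^2$ and analytic in the interior. It satisfies $R(1,1)=1$ and $R\not\equiv1$.

**Lemma 8.1.** *If two probability generating functions satisfy $R(f_1(s),f_1(t))=R(f_2(s),f_2(t))$ on $(0,1]^2$, then $f_1=f_2$.*

*Proof.* Otherwise we may assume that $x_0=f_1(s_0)<f_2(s_0)$ for some $s_0\in(0,1)$. Then $f_1$ is strictly increasing. The map $\zeta=f_2\circ f_1^{-1}$ is continuous and nondecreasing on $[x_0,1]$, with $\zeta(x_0)>x_0$ and $\zeta(1)=1$. Let $x_1>x_0$ be its smallest fixed point. The iterates of every point of $[x_0,x_1]$ increase to $x_1$. Since $R(\zeta(x),\zeta(y))=R(x,y)$, the function $R$ equals $R(x_1,x_1)$ on $[x_0,x_1]^2$. By analyticity it is constant, a contradiction. $\square$

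**Proof of Theorem 5.3, second part.** The law $\Lambda_2(\pi)$ of $(X_4,\dots,X_7)$ determines $K$ and $G$ linearly. Indeed, as $\pi Q=\pi$, the function $K$ is the average of the generating functions of $(X_4,X_5)$ and $(X_6,X_7)$, and $G(s)=(K(s,1)+K(1,s))/2$. Conditioning on $(X_2,X_3)$ and using $K(s,1)=G(f(s))H(s,1)$ and $K(1,t)=G(g(t))H(1,t)$, we find
$$\frac{\mathbb E[s^{X_4}t^{X_6}]}{K(s,1)K(t,1)}=R(f(s),f(t)),\qquad\frac{\mathbb E[s^{X_5}t^{X_7}]}{K(1,s)K(1,t)}=R(g(s),g(t)).\tag{8.1}$$
These identities hold in every model.

By Lemma 5.1, $\|\widehat\Lambda_{n,2}-\Lambda_2(\pi)\|_*\to0$ a.s. We work on this event. The block laws of the fitted models then converge to $\Lambda_2(\pi)$. Their laws of $T$ and of $(X_2,X_3)$ therefore converge in $\|\cdot\|_*$, and are uniformly integrable. The inequalities $\varepsilon_2\le X_2$, $\varepsilon_3\le X_3$ and (7.2) hold in every model, and the limiting value of $\mathbb P(T\ge1)$ is positive. Hence the fitted offspring and immigration laws are uniformly integrable too, and so relatively compact for $\|\cdot\|_*$.

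Let $(f_\infty,g_\infty,H_\infty)$ be a limit point. Generating functions converge uniformly along the corresponding subsequence. Passing to the limit in (8.1) gives
$$R(f_\infty(s),f_\infty(t))=R(f(s),f(t)),$$
and similarly for $g$. By Lemma 8.1, $f_\infty=f$ and $g_\infty=g$. Passing to the limit in the definition of $K$ then gives $H_\infty=H$. The true model is thus the only limit point. $\square$

## 9. Proof of Proposition 5.4

Let $X_1$ have law $\pi_*$, and suppose that $D_{1,0}=D_{2,0}=D_{1,1}=0$. Then $X_1,X_2,X_3$ have a common mean $m$ and a common variance $v$, and $\mathrm{Cov}(X_2,X_3)=abv+\rho=0$. By (H.1), $m>0$, so $v\ge\sigma_a^2m>0$ and $\rho<0$. Conditioning on $X_1$ also gives
$$(a^2+b^2)v=\mathrm{Var}(aX_2+bX_3)\ge(a^2+b^2)^2v+a^2\sigma_a^2m,$$
so $a^2+b^2<1$. This proves the first assertion.

Under exponential moments, $0\le\phi(s)\le(1+a)s/2$ for small $s>0$. Starting the kernel $Q_0$ from $0$ and using Fatou's lemma, we get $L_*(s)\le\sum_{j\ge0}\eta(\phi_j(s),0)<\infty$ for small $s>0$. Hence $\mathcal DL_*$ is analytic near the origin. If all its coefficients vanish, the moment generating function of $(X_2,X_3)$ agrees near the origin with that of $\pi_*\otimes\pi_*$, and the model is masked. $\square$

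## 10. Proof of Theorem 5.5

**Lemma 10.1.** *Let $(p,q)$ be any pair, let $\ell=p+q$, and assume that the process and $\mu$ have moments of order $\ell+1$. Under $\Lambda_r(\mu)$, there are constants $C_0,\dots,C_\ell$ such that*
$$y_k=\sum_{i=0}^\ell C_ia^{ik},\qquad0\le k\le\ell+1.\tag{10.1}$$
*If moreover $\mu=\pi$ and $D_{p',q'}=0$ whenever $p'+q'<\ell$, then*
$$y_k=C_0+C_\ell a^{\ell k},\qquad C_\ell=p\,a^{\ell+q+1}b^{p-1}D_{p,q}.\tag{10.2}$$

*Proof.* We use the Koenigs linearization of $\phi$. Since $a^i\ne a$ for $i\ge2$, the equation $\phi(\chi(x))=\chi(ax)$ can be solved degree by degree for a truncated series $\chi(x)=x+\cdots$. Then $\phi_i=\chi(a^i\chi^{-1})$ for every $i$.

Put $z=a^k$, $x'=\chi^{-1}(\Phi(s,t,u))$ and $y'=\chi^{-1}(\phi_2(v))$. The series $x'$ and $y'$ have no constant term and do not depend on $k$. In (4.1) we have $x=\chi(zx')$, $y=\chi(zy')$ and $a^j=a^{\ell+1}/z$. The first term of (4.1) is thus a fixed series in $(zx',zy')$. Up to sign, each of the other three has the form
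$$W\circ\chi\big(a^{\ell+1}z^{-1}P(zx',zy')\big),$$
where $P$ is a fixed series without constant term. In all four terms, the coefficient of a monomial of degree $i$ in $(x',y')$ is a polynomial in $z$ of degree at most $i$. Now $y_k$ is the coefficient of $su^{p-1}v^q$, so only degrees $i\le\ell$ contribute to it. This proves (10.1).

Under the additional assumptions, $D_{i,0}=0$ for $i<\ell$. This means that $\pi_*Q_1$ and $\pi_*Q_0=\pi_*$ share their first $\ell-1$ moments. These moments are then fixed by $Q$, so they are those of $\pi$. Consequently $W$ starts with a term $w_0x^\ell$, where $w_0$ may be zero. Let $\tilde x=a^2s+abt+abu$ and $\tilde y=a^2v$ be the linear parts of $\Phi$ and $\phi_2(v)$. As $j+k=\ell+1$, the part of degree $\ell$ in (4.1) is
$$a^{\ell k}\sum_{p'+q'=\ell}D_{p',q'}\tilde x^{p'}\tilde y^{q'}+w_0a^{\ell(\ell+1)}\big((a\tilde x+b\tilde y)^\ell-(b\tilde x)^\ell-(b\tilde y)^\ell\big).$$
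The second term does not depend on $k$. Extracting the coefficient of $su^{p-1}v^q$ gives (10.2). $\square$

From now on, $(p,q)$ is the type of the model.

**Lemma 10.2.** *The map $\Psi_{p,q}$ is smooth on a ball $\mathcal V$ centered at $\Lambda_r(\pi)M$. Moreover, $\Psi_{p,q}(\Lambda_r(\mu)M)=\theta$ for every law $\mu$ with moments of order $\ell+1$ such that $\Lambda_r(\mu)M\in\mathcal V$.*

*Proof.* In this proof, $a,b,\dots$ denote the true parameters. Under $\Lambda_r(\pi)$, relation (10.2) gives
$$\Pi(x)=C_\ell\prod_{i=0}^\ell(a^\ell-x^i),\qquad C_\ell\ne0.$$
This polynomial has degree $\ell(\ell+1)/2$, the largest that $\Pi$ can have. The number $a$ is a simple root, and every other root has a smaller real part. Hence, for moment vectors in a small ball $\mathcal V$, exactly one root lies in a fixed small disc around $a$. This root is real, depends smoothly on the moments, and has the largest real part. Under any $\Lambda_r(\mu)$, relation (10.1) gives $\Pi(a)=0$. If $\Lambda_r(\mu)M\in\mathcal V$, the selected root is therefore exactly $a$.

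By (4.1), $F_k$ depends on $(s,t)$ only through $\phi(s)+\psi(t)$. Up to degree two, we can thus write $J(s,t)=h(\phi(s)+\psi(t))$ for some polynomial $h$. At the origin,
$$J_s=ah',\quad J_t=bh',\quad J_{st}=abh'',\quad J_{ss}=a^2h''+\sigma_a^2h',\quad J_{tt}=b^2h''+\sigma_b^2h'.$$
At the center of $\mathcal V$ we have $J_s=y_1-y_0=C_\ell(a^\ell-1)\ne0$. After shrinking $\mathcal V$, formulas (3.2) return $b$, $\sigma_a^2$ and $\sigma_b^2$.

Let $m_i$ and $v_i$ be the mean and the variance of the ancestor of $\xi_0$ situated $i$ generations earlier. By (1.1),
$$m_{i-1}=am_i+c,\qquad v_{i-1}=a^2v_i+\sigma_a^2m_i+\sigma_c^2,\qquad\mathrm{Cov}(\xi_0,\xi_{2^{i-1}})=a^{2i-2}(abv_i+\rho).$$
Thus $V_i=v_i+\rho/(ab)$ for $i=1,2,3$, and $\Delta=\sigma_a^2(m_2-m_3)$. Since $m_0-m_1=a^2(m_2-m_3)$, the formula for $m_1$ in (3.3) is correct. Also,
$$(v_0-a^2v_1)-(v_1-a^2v_2)=\sigma_a^2(m_1-m_2)=a\Delta.$$
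This shows that $V_0=v_0+\rho/(ab)$, so the formula for $v_1$ is correct too. As $\xi_0$ and $\xi_1$ are sisters, (3.4) returns the five remaining parameters.

At the center of $\mathcal V$, all denominators are products of the nonzero numbers $J_s,J_t,a,b,\sigma_a^2$. Shrinking $\mathcal V$ once more gives smoothness. $\square$

**Proof of Theorem 5.5.** Consider a pair which precedes or equals the type. By Lemma 5.1, its empirical quantity $y_1-y_0$ converges a.s., at an exponential rate, to its value under the corresponding law $\Lambda_r(\pi)$. By (10.2), this value is zero for the earlier pairs and nonzero for the type. Almost surely, the type is therefore selected for all large $n$.

By Lemma 5.1 again, both $\widehat\Lambda_{n,r}M$ and $\Lambda_r(\mu_{n-r})M$ converge a.s. to the center of $\mathcal V$. Lemma 10.2 shows that, a.s. for large $n$,
$$\widehat\theta_n-\theta=\Psi_{p,q}(\widehat\Lambda_{n,r}M)-\Psi_{p,q}(\Lambda_r(\mu_{n-r})M)=(B+o(1))\,\frac1{2^{n-r}}\sum_{k\in\mathbb G_{n-r}}\zeta_k,\tag{10.3}$$
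where $\zeta_k$ is the value of $M$ on the block below cell $k$, minus its conditional mean given $X_k$. Given $\mathcal F_{n-r}$, these vectors are independent and centered.

Put $\nu=(2\ell+3)/(\ell+1)>2$. The moment bounds of Section 2 give
$$\sup_{n\geq r}\frac1{2^{n-r}}\sum_{k\in\mathbb G_{n-r}}\mathbb E\|\zeta_k\|^\nu<\infty.\tag{10.4}$$
The average of the conditional covariance matrices is $\mu_{n-r}C$, where $C(x)=\mathrm{Cov}(M(\xi)\mid X_1=x)$ is a polynomial of degree at most $2\ell+2$. As moments of order $2\ell+3$ are bounded, the contribution of $\{x>N\}$ to $\mu_{n-r}C$ is $O(1/N)$ in $L^1$, uniformly in $n$. The bounded case of Lemma 5.1 then shows that $\mu_{n-r}C\to\pi C=\Gamma$ in probability.

By (10.4), the conditional Lyapunov condition holds in probability. The central limit theorem for triangular arrays, applied conditionally on $\mathcal F_{n-r}$, yields
$$S_n=2^{-(n-r)/2}\sum_{k\in\mathbb G_{n-r}}\zeta_k\xrightarrow{\ \mathcal L\ }\mathcal N(0,\Gamma).$$
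Together with (10.3) and Slutsky's lemma, this proves the asymptotic normality.

Finally, the conditional Marcinkiewicz–Zygmund inequality and (10.4) give $\sup_n\mathbb E\|S_n\|^\nu<\infty$. Since $\nu>2$, the series $\sum_n\mathbb P(\|S_n\|>\delta\sqrt n)$ converges for every $\delta>0$. Hence $\|S_n\|^2=o(n)$ a.s., and (10.3) gives the almost sure rate. $\square$
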